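# The Memory Cost of Learning Hidden Features for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bandit algorithms that learn hidden item features, such as hLinUCB, scale because they keep a few numbers per user and per item and discard the interaction log. The analysis of hLinUCB assumes a good initialization. We ask what regret is attainable at this storage cost when none is supplied.

We study one hidden feature, Gaussian noise, $n$ users arriving uniformly at random, and $n$ items, of which a uniformly random pool of $k$ is offered in each round. Let $\kappa=\min\{k,n/k\}$. Suppose that $n$ and $k$ are powers of two, $\kappa\ge C\ln n$, and the horizon satisfies $T\ge n^3$. We prove that every learner with $S\ge n$ bits of memory has worst-case regret $\tilde\Omega((n\kappa/S)^{1/4}\sqrt{nT})$. This is tight up to logarithmic factors at near-linear memory for all such $k$, and from there up to $S=n\kappa$ when $k\ge\sqrt n$. At $k=\sqrt n$, the optimal regret with near-linear memory is $\tilde\Theta(n^{5/8}\sqrt T)$. The unrestricted optimum $\tilde\Theta(\sqrt{nT})$ takes $\tilde\Theta(n^{3/2})$ bits, although the model has only $2n$ parameters.

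**Keywords:** Contextual bandits, hidden features, memory–regret tradeoffs, lower bounds

## 1. INTRODUCTION

Contextual bandits choose recommendations from the features of users and items [16], but some features that drive the payoff are never observed. Wang, Wu and Wang [20] proposed to learn them online. Their algorithm, hLinUCB, alternates between ridge regressions for the user preferences and for the hidden item features. In fixed dimension it stores $O(N+K)$ numbers for $N$ users and $K$ items. Its stated regret bound is $O(\sqrt T\ln T)$, provided that the alternation is suitably initialized. The authors leave the removal of this assumption open.

Without an initialization, the learner faces a circular problem. Suppose that one item in $k$ is liked by some users and disliked by others, while the remaining items are neutral. Averages over users reveal almost nothing. The learner needs the users' tastes to find the special items, and a special item to learn the tastes. It can break the circle by checking whether a user's earlier and later payoffs agree. However, it must store the earlier payoffs before it knows which ones matter. If it may offer any item at any time, it can finish one check and reuse the space. If items arrive in random pools, as in the simulations of [20], many checks have to remain open at once.

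In this paper, we quantify this obstruction for uniformly random users and pools and Gaussian noise. Put $\kappa=\min\{k,K/k\}$. When $\kappa\ge C\ln(NK)$ and the horizon exceeds an explicit polynomial, every learner with $S\ge K$ bits has regret $\tilde\Omega((K\kappa/S)^{1/4}\sqrt{NT})$ on some instance with one hidden feature. No restriction is placed on running time.

We also give an algorithm for one hidden feature, no observed features, and $N=K=n$, with $n$ and $k$ powers of two. For $T\ge n^3$ it matches the bound at near-linear memory, and along the rest of the tradeoff if $k\ge\sqrt n$. In the latter case the entire penalty comes from initialization, since the name of one suitable item removes it.

## 2. RELATED WORK

Our results connect three topics: 1) bandits with latent structure; 2) bandits with limited memory; and 3) memory lower bounds for statistical testing.

Kim et al. [13] study partially observed features for a single preference vector. With many users, hidden features give a low-rank payoff matrix. When all items are always available, Jain and Pal [9] obtain $\sqrt T$ regret for rank one under incoherence assumptions. Lee et al. [15] obtain $\tilde O(\sqrt{(N+K)T})$ for a fixed number of user clusters. Jedra et al. [10] obtain $\tilde O((N+K)^{3/4}\sqrt T)$ for balanced, incoherent, well-conditioned matrices of fixed rank. The usual lower bound in this literature is the parameter-count rate $\sqrt{(N+K)T}$. Jin [11] shows that adaptively chosen pools raise the regret of linear bandits polynomially. Our pools are independent of both the parameters and the learner.

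Memory–regret tradeoffs are known for streaming arms [1] and for batched bandits [8]. They concern memory below the number of arms. Our bound applies to learners that can store the whole model many times over. We know of no earlier memory-dependent regret bound for the model of [20].

Memory can limit learning even when it exceeds the size of the hypothesis [18]. Closest to our argument are the bounds for detecting a correlated pair of coordinates [4, 19] and for detecting planted structures, including sparse principal components [5]. As in those works, we measure information under the null distribution and divide it among the possible locations of the signal. We also borrow hybrid arguments for streams [12], multiscale decompositions of time [17], and the use of strong data processing for Gaussian correlations [6]. We need these tools for a weak signal that accumulates over repeated, adaptively chosen observations. Our algorithm uses a form of the noisy power method [7] and UCB for changing arm sets [14].

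## 3. METHODOLOGY

We first define the model and the testing problem behind the lower bound. We then describe the algorithm and state the regret bounds. The proofs are in the Appendix. Throughout, $c>0$ is a small absolute constant, $C$ is a large one, and a tilde hides powers of $\ln(NKT)$.

### 3.1 Hidden Features under a Memory Budget

In round $t$, a uniformly random user $u_t\in[N]$ arrives with a uniformly random $k$-element pool $\mathcal A_t\subseteq[K]$. The learner chooses $a_t\in\mathcal A_t$ and receives
$$r_t=\theta_{u_t}v_{a_t}+\eta_t,\qquad \eta_t\sim\mathcal N(0,1). \tag{1}$$
Users, pools and noises are all independent. The parameters $\theta_u,v_a\in[-1,1]$ are unknown. This is the payoff model of [20] with no observed features and one hidden feature. Padding with zeros extends our lower bound to all larger dimensions. The regret is
$$\mathbf R(T)=\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\theta_{u_t}v_a-\theta_{u_t}v_{a_t}\Big).$$

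An *$S$-bit learner* carries a state in $\{0,1\}^S$ between rounds. Its action is any measurable function of the state, $t$, $u_t$, $\mathcal A_t$ and a free random string. Its next state may also depend on $r_t$. Let $\mathbf R^*_S(T)$ be the minimax expected regret of such learners.

Our hard instances hide the signal in one of $H$ orthogonal directions. In that direction, a user's unknown preference makes the payoffs from different time blocks slightly correlated. The following lemma bounds how well this can be detected.

**LEMMA 1.** *Let $B\ge2$ be a power of two and $0<x\le1/4$. Let $W_{u,h}\in\mathbb R^B$, for $u\in[N]$ and $h\in[H]$, be independent centered Gaussian vectors. Under $P_0$ they are all standard. Under $P_h$, those with second index $h$ instead have covariance $I+(x/B)\mathbf 1\mathbf 1^{\mathsf T}$. At step $b$, an algorithm with an independent random string reads the $b$-th coordinates of all the vectors and updates a state with at most $e^S$ values. Its final state $U_B$ satisfies*
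$$\frac1H\sum_{h=1}^H \mathrm{TV}\big(P_h(U_B),P_0(U_B)\big)\le x\Big(\sqrt{N/B}+\sqrt{S/H}\,\log_2B\Big).$$

An algorithm may spend more memory on a direction once it suspects a signal there, so we cannot simply assign $S/H$ bits to each direction under $P_h$. The proof removes the correlations in an order that makes the past exactly null whenever the memory bound is used.

### 3.2 A Learner That Finds Its Own Initialization

Let $N=K=n$ and $k$ be powers of two, and put $\nu=n/k$. The learner stores $O(M)$ numbers, where $M$ is a power of two with $2n\le M\le n\kappa$. Let $\Lambda$ be the least power of two exceeding $C\ln T$. Sample sizes are rounded up.

To *play* a set $D$, choose a uniformly random item in $\mathcal A_t\cap D$. If there is none, choose arbitrarily and ignore the payoff. A *probe* is a set $D$ with weights $\sigma\in[-1,1]^D$. For a probe and user weights $w\in[-1,1]^n$, write
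$$\beta=\frac1{|D|}\sum_{a\in D}\sigma_av_a,\qquad \gamma=\frac1n\sum_u w_u\theta_u .$$
Let $\mathrm{clip}_m(y)$ be the point of $[-1,1]$ nearest to $y\sqrt{m/2}/\Lambda$. There are three basic operations.

- A *user step of size $m$* plays the probe and averages each user's first $m$ values of $\sigma_ar$, which have mean $\beta\theta_u$. It sets $w_u$ to $\mathrm{clip}_m$ of this average.
- An *item step of size $m$* plays a set $D$ and averages each item's first $m$ values of $w_ur$. The average $\hat v_a$ has mean $\gamma v_a$.
- *Selecting $i$ items* forms a probe from the $i$ largest $|\hat v_a|$, with $\sigma_a=\operatorname{sgn}\hat v_a$.

Clipped estimates are useful collectively even when each is mostly noise.

**LEMMA 2.** *For at most $n$ indices $i$, let $\hat x_i=zx_i+e_i$, where $z>0$ and the $e_i$ are independent, centered and sub-Gaussian with variance proxy $2/m$. Suppose that $|x_i|\ge\delta$ for at least $b$ indices, and*
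$$b^{-1/2}\le y\le\min\{1,\ z\delta\sqrt{m/2}/\Lambda\}.$$
*Then $\sum_i \mathrm{clip}_m(\hat x_i)x_i\ge b\delta y/4$ with probability at least $1-(2n+1)e^{-\Lambda^2/32}$.*

Each trial of Algorithm 1 guesses that a fraction $p$ of the users respond strongly to $j$ items. Within a trial, $D_i$ denotes a fresh uniformly random set of $\min\{n,\Lambda ni/j\}$ items.

---

**Algorithm 1** Seed, grow and exploit

1. For $\epsilon=1,\frac12,\frac14,\dots$, and for all powers of two $p\in[1/n,1]$ and $j\in[1,\nu]$ with $\zeta:=\epsilon\nu/j\le p$, run $\Lambda$ trials of lines 2–4.
2. **Seed.** Obtain a probe of size $i=\max\{1,j/k\}$ as described below.
3. **Grow.** Do a user step of size $\Lambda^3i/(j\zeta^2)$. If $i<j$, do an item step of size $\Lambda^3j/(i\zeta^2)$ on $D_i$, select $2i$ items, double $i$, and repeat this line.
4. **Test.** Play the probe for $\Lambda/\epsilon^2$ rounds and average $w_u\sigma_ar$, counting ignored rounds as zero. If the average is at least $\epsilon/32$, accept the probe and go to line 5.
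5. **Exploit.** Use epochs of lengths $1,2,4,\dots$. Users start unassigned and play the probe while unassigned. At the end of an epoch, a user with $m$ visits in it whose values $\sigma_ar$ sum to more than $\sqrt{\Lambda m}$ in absolute value joins one of two groups, according to the sign. Each group runs its own UCB, restarted every epoch, with index equal to an item's empirical mean plus $\sqrt{\Lambda/\text{count}}$.

---

If $k\ge\sqrt n$, the seed is a *tournament* among the items of $D_1$. Put $q=M/|D_1|$ and $Q=\min\{n,\max\{q,\Lambda/p\}\}$. At each level, divide the candidates into heats of size $M/n$, or one smaller heat. Divide the users randomly into $n/q$ cohorts of size $q$. In batch $e=1,\dots,Q/q$, cohort $f+e$ (modulo $n/q$) plays heat $f$, for all $f$ simultaneously. The batch collects $\Lambda^4p/(\zeta^2\sqrt Q)$ payoffs for each user–item pair involved. An item's score is the sum of the squares of its $Q$ pair averages, and the best score in each heat advances. The last survivor receives weight 1.

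If $k<\sqrt n$, the seed is an *alternation*. Give $D=D_i$ independent random signs and put $\rho=k^{-3/4}$. Alternate $\Lambda$ times between a user step of size $\Lambda^3(\rho|D|/(i\zeta))^2$ and an item step on $D$ of size $m=\Lambda^3/(\rho\zeta)^2$, resetting $\sigma_a=\mathrm{clip}_m(\hat v_a)$ each time. Then select $i$ items.

### 3.3 Regret Analysis

Our main result is the lower bound.

**THEOREM 1.** *Let $\lambda=\ln(NK)$ and $\kappa=\min\{k,K/k\}$, with $K\ge2$. Suppose that*
$$\kappa\ge C\lambda,\qquad S\ge K,\qquad T\ge C\lambda\,\frac{NK}{k}\Big(1+\frac{NK}{\kappa S}\Big).$$
*Then*
$$\mathbf R_S^*(T)\ge\frac c\lambda\Big(\frac{K\kappa}{S}\Big)^{1/4}\sqrt{NT}.$$

**THEOREM 2.** *Let $N=K=n\le T$. Let $n,k,M$ be powers of two with $2n\le M\le n\kappa$, and suppose that $k\ge\sqrt n$ or $M=2n$. Algorithm 1 can be implemented with $O(M\ln T)$ bits, and on every instance of (1) it satisfies*
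$$\mathbb E\,\mathbf R(T)=\tilde O\Big((n\kappa/M)^{1/4}\sqrt{nT}+n^2/k\Big).$$
*If $k\ge\sqrt n$ and the learner is told one item that maximizes $|v_a|$, then $O(n\ln T)$ bits suffice for regret $\tilde O(\sqrt{nT}+n^2/k)$.*

**COROLLARY 1.** *Let $N=K=n$ and $k$ be powers of two, $\kappa\ge C\ln n$, $T\ge n^3$ and $S\ge Cn\ln T$. If $k\ge\sqrt n$ or $S=\tilde O(n)$, then*
$$\mathbf R^*_S(T)=\tilde\Theta\Big(\big(1+n\kappa/S\big)^{1/4}\sqrt{nT}\Big).$$

To compare with [20], implement hLinUCB in fixed dimension with $O(\ln T)$ bits per stored number. In the setting of Corollary 1 it is an $\tilde O(n)$-bit learner. Its worst-case regret from any instance-independent initialization is therefore $\tilde\Omega(\kappa^{1/4}\sqrt{nT})$. Changing its confidence bounds, update schedule or optimizer cannot avoid this at the same storage cost. The regret statement in [20] is conditional on initialization, and Theorem 1 limits what can replace it once that condition is dropped.

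## 4. CONCLUSIONS

For one hidden feature, equally many users and items, random pools and long horizons, we determined the minimax regret with near-linear memory up to logarithmic factors. For $k\ge\sqrt n$ we determined the tradeoff for all larger memory as well. We do not have a matching algorithm for $k<\sqrt n$ with polynomially more than linear memory. The lower bound also covers observed features, several hidden features and $N\ne K$, but its tightness in those cases remains open.

## APPENDIX

### Proof of Lemma 1

We use the Gaussian strong data-processing inequality. If $X,Y$ are jointly Gaussian vectors with canonical correlations at most $\rho$, and $U$ is conditionally independent of $Y$ given $X$, then
$$I(U;Y)\le\rho^2I(U;X). \tag{2}$$
For independent standard $X,Z$ and $Y=\rho X+\sqrt{1-\rho^2}Z$, this is the decay of relative entropy along the Ornstein–Uhlenbeck semigroup [2, Chapter 5], applied to the law of $X$ given $U$. In general, whitening gives $\mathbb E[Y\mid X]=RX$ with $\|R\|\le\rho$. Then $Y$ can be generated from $\rho X+\sqrt{1-\rho^2}Z$ by applying $R/\rho$ and adding independent noise of covariance $I-RR^{\mathsf T}/\rho^2$.

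*The hybrids.* Put $\varepsilon=x/B$. For $1\le b<B$, let $d_b$ be the largest power of two dividing $b$. Let $E_b$ be the symmetric matrix equal to $\varepsilon$ on $(b-d_b,b]\times(b,b+d_b]$ and its transpose, and zero elsewhere. Two distinct indices lie in opposite halves of exactly one dyadic interval, so $\sum_bE_b=\varepsilon(\mathbf 1\mathbf 1^{\mathsf T}-I)$. For $0\le b<B$, define
$$\Sigma_b=I+\sum_{b'>b}E_{b'} .$$
All entries of $\Sigma_b-I$ lie in $[0,\varepsilon]$, so $\|\Sigma_b-I\|\le x$. Let $P_{h,b}$ give covariance $\Sigma_b$ to the vectors $W_{u,h}$ and leave the others standard. Then $P_{h,B-1}=P_0$.

The covariance under $P_h$ is $\Sigma_0+\varepsilon I$. The ratio $r$ of each of its eigenvalues to the corresponding eigenvalue of $\Sigma_0$ lies in $[1,1+2\varepsilon]$. Each ratio contributes $(r-1-\ln r)/2\le\varepsilon^2$ to the relative entropy. By Pinsker's inequality,
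$$\mathrm{TV}(P_h,P_{h,0})\le\sqrt{NB\varepsilon^2}=x\sqrt{N/B}. \tag{3}$$

*One hybrid step.* Fix $h$ and $b\ge1$. Split $W_{u,h}$ into its first $b$ coordinates $X_u$ and the remainder $Y_u$. The matrices $\Sigma_{b-1}$ and $\Sigma_b$ have the same upper-left block $I$ and the same lower-right block $\Gamma$. Their cross blocks are $F+F'$ and $F$, where $\|F\|\le x$ and $\|F'\|=\varepsilon d_b$. Both laws can be represented as
$$X_u=\xi_u/\sqrt2+X'_u,\qquad Y_u=\sqrt2F^{\mathsf T}\xi_u+Y'_u,$$
where $\xi_u$ is standard and independent of the Gaussian pair $(X_u',Y_u')$, and
$$\operatorname{Cov}X'_u=I/2,\qquad \operatorname{Cov}Y'_u=\Gamma-2F^{\mathsf T}F\succeq(1-x-2x^2)I\succeq I/2 .$$
The cross-covariance of $(X'_u,Y'_u)$ is $F'$ under $P_{h,b-1}$ and zero under $P_{h,b}$. Its canonical correlations are thus at most $2\varepsilon d_b\le x<1$, which also shows that the representation exists. We use it independently for each user and drop the index $u$ to denote concatenation.

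Let $\omega$ be the random string and $U_b$ the state after step $b$. Under the two hybrids, $(\omega,\xi,U_b)$ has the same law, and so does $Y'$. Under $P_{h,b}$ these two objects are independent. Under either hybrid, $Y'$ is independent of $(\omega,\xi)$. The relative entropy between the two laws of $(\omega,\xi,U_b,Y')$ is therefore the following mutual information, computed under $P_{h,b-1}$:
$$I(U_b;Y'\mid\xi,\omega)\le4\varepsilon^2d_b^2\,I(U_b;X\mid\xi,\omega)\le4\varepsilon^2d_b^2\,I(U_b;X\mid\omega). \tag{4}$$
The first inequality is (2), since $X$ and $X'$ determine each other given $\xi$. The second holds because $U_b$ is independent of $\xi$ given $(X,\omega)$. The final state is obtained from $(\omega,\xi,U_b,Y')$ through the same channel under both hybrids. Hence (4) also bounds the relative entropy between their laws of $U_B$.

*Averaging.* Under both hybrids, all data read in the first $b$ steps are independent standard Gaussians. The last information in (4) can thus be computed under $P_0$. Under $P_0$, the vectors $X$ belonging to different $h$ are independent. Their informations therefore sum to at most the entropy of $U_b$, which is at most $S$.

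By Pinsker's and Jensen's inequalities, step $b$ contributes at most $\varepsilon d_b\sqrt{2S/H}$ to the average total variation. Now use $\sum_bd_b=(B/2)\log_2B$ and add (3). □

### Proof of Theorem 1

*Parameters.* Let $G$ be the least power of two with $G\ge\max\{1,K/k^2\}$, and put $H=kG$. Then
$$K/k\le K/\kappa\le H\le2K/\kappa\le K\le S .$$
Let $B$ be the least power of two with $B\ge\max\{2,NH/S\}$, so that $B\le2(1+NH/S)\le4N$. Define
$$\tau=\frac{2T}{NB},\quad \phi=\frac{\tau k}{K},\quad s=\lceil8\phi\lambda\rceil,\quad x=\frac{\sqrt{H/S}}{400(1+\log_2B)},\quad \Delta^2=\frac{x}{GBs}.$$
The assumption on $T$ gives $\phi\ge C\lambda/2$. Consequently $s\le9\phi\lambda$ and
$$NGBs\le36\lambda T/\kappa\le T/20 . \tag{5}$$
Divide the rounds into $B$ consecutive blocks, each of length at most $2T/B$.

*The instances.* Give each item an independent uniform label in $[k]\times[G]$. A hypothesis $h=(j,\chi)$ consists of $j\in[k]$ and a row $\chi$ of a fixed $G\times G$ Hadamard matrix. Choose one of these $H$ hypotheses uniformly.

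An item with label $(j,i)$ is *special* and has $v_a=\sqrt\Delta\,\chi_i$. All other items have $v_a=0$. Put $\theta_u=\sqrt\Delta\,g_u$ for independent standard Gaussians $g_u$. Since $\Delta^2\le1/s\le1/(4C\lambda^2)$, we have $|v_a|\le1$. Moreover, $\max_u|\theta_u|\le1$ except with probability $2Ne^{-1/(2\Delta)}\le1/200$.

Say that an *overflow* occurs if, in some block, some user is served items of one label more than $s$ times.

*Overflow is unlikely when all means are zero.* In a block, a user has at most $\tau$ visits in expectation, and a given user–item pair is available at most $\phi$ times in expectation. By Chernoff's bound, all these counts are at most $2\tau$ and $2\phi$ respectively, except with probability $NB(K+1)e^{-\phi/3}$.

With zero means, the interaction is independent of the labels. Condition on an interaction that satisfies these bounds. For one user and block, the numbers $n_a$ of plays satisfy $n_a\le2\phi$ and $\sum_an_a\le2\tau$. The number $Z$ of plays with a given label therefore satisfies
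$$\mathbb E\,e^{Z/(2\phi)}\le\exp\Big(\frac{(e-1)\tau}{\phi H}\Big)\le e^2 .$$
Thus $\Pr(Z>s)\le e^2(NK)^{-4}$. There are $NHB\le4N^2K$ choices of user, label and block. For large $C$, the total overflow probability is at most $1/400$.

*Overflow is unlikely on the instances.* For each user, label and block, prepare a stack of $s$ payoffs with the appropriate mean. Simulate the learner by answering each action with the next entry of the corresponding stack. If that stack is exhausted, enter an absorbing overflow state. Up to the first overflow, this has the law of the true interaction. Between blocks the simulation has $2^S+1\le e^S$ states.

For one user and block, concatenate the stacks into a vector in $\mathbb R^{Hs}$. Under hypothesis $h=(j,\chi)$, it equals $\Delta\sqrt{Gs}\,g_ue_h$ plus standard noise. Here $e_h$ has entries $\chi_i/\sqrt{Gs}$ on stack $(j,i)$ for each $i$, and is zero elsewhere. The vectors $e_h$ are orthonormal.

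Let $W_{u,h}$ list the projections on $e_h$ over the $B$ blocks. Since $\Delta^2Gs=x/B$, these vectors have exactly the laws $P_h$ of Lemma 1, and they have law $P_0$ when all means are zero. The components orthogonal to all the $e_h$ are independent noise. We put those components, the labels, the users, the pools and the learner's randomness into the random string.

As $N/B\le S/H$, Lemma 1 bounds the average total variation by $x\sqrt{S/H}(1+\log_2B)=1/400$. Overflow therefore has probability at most $1/200$ on our random instance.

*Regret.* Let $\mathcal E$ be the event that there is no overflow and all $|\theta_u|\le1$. Then $\Pr(\mathcal E^c)\le1/100$. Put $Y_t=\max\{0,\max_{a\in\mathcal A_t}\theta_{u_t}v_a\}$, so that $Y_t\le\Delta|g_{u_t}|$. A pool contains a special item with probability at least $1-1/e$. Hence
$$\mathbb EY_t\ge(1-1/e)\Delta/\sqrt{2\pi}\ge\Delta/4,$$
while Cauchy–Schwarz gives $\mathbb E[Y_t1_{\mathcal E^c}]\le\Delta/10$.

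The regret of a round is nonnegative, and it equals $Y_t$ unless a special item is played. On $\mathcal E$, each user plays special items at most $GBs$ times. By (5),
$$\mathbb E[\mathbf R(T)1_{\mathcal E}]\ge T\Delta/4-T\Delta/10-\Delta NGBs\ge T\Delta/10 .$$
Some admissible instance therefore has expected regret at least $T\Delta/10$. Finally, $x\ge c\sqrt{K/(\kappa S)}/\lambda$ and (5) give
$$\Delta^2\ge \frac{c\,N\sqrt{K\kappa/S}}{36\lambda^2T},$$
which proves the theorem. □

### Proof of Lemma 2

Put $y_i=zx_i\sqrt{m/2}/\Lambda$, $e_i'=e_i\sqrt{m/2}/\Lambda$ and $w_i=\mathrm{clip}_m(\hat x_i)$. Let $\Psi=\sum_i\min\{|y_i|,y_i^2\}$, which is at least $by^2\ge1$.

Except with probability $2ne^{-\Lambda^2/32}$, all $|e_i'|\le1/4$. If $|y_i|>1/2$, then $w_iy_i\ge\frac12\min\{|y_i|,y_i^2\}$. Otherwise no clipping occurs and $w_iy_i=y_i^2+y_ie'_i$. The sum of $y_ie_i'$ over these latter indices has variance proxy at most $\Psi/\Lambda^2$. It is therefore at least $-\Psi/4$, except with probability $e^{-\Lambda^2/32}$.

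Thus $\sum_iw_iy_i\ge\Psi/4$. Rescaling gives $\sum_iw_ix_i\ge\frac14\sum_i|x_i|\min\{1,|y_i|\}\ge b\delta y/4$. □

### Proof of Theorem 2

Let $\alpha=\frac1n\sum_u|\theta_u|$ and $\bar v=\mathbb E\max_{a\in\mathcal A_t}|v_a|$. Given the past, every round has expected regret at most $2\alpha\bar v$. We may therefore assume $\alpha\bar v\ge T^{-1/2}$.

We analyze the search as if it could continue beyond round $T$. Each concentration statement below fails with probability at most $\mathrm{poly}(T)e^{-c\Lambda}$. For large $C$, all of them hold except with probability $1/T$, and we omit this qualification.

*Valid trials.* Let $\theta_{(i)}$ and $v_{(i)}$ be the $i$-th largest absolute values. Write $\delta=v_{(j)}$, and call a trial *valid* if $p\,\theta_{(pn)}\delta\ge\zeta$. Validity implies $\zeta\le p$, so every valid choice of $p$ and $j$ is included in line 1.

Each item is available with probability $1/\nu$, so
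$$\bar v\le v_{(\nu)}+\frac1\nu\sum_{i\le\nu}v_{(i)}\le\frac2\nu\sum_{i\le\nu}v_{(i)} .$$
Splitting this sum and the sum defining $\alpha$ into dyadic ranges gives $p,j$ with
$$p\,\theta_{(pn)}\ge\frac{\alpha}{\log_2(2n)},\qquad \frac j\nu\, v_{(j)}\ge\frac{\bar v}{2\log_2(2n)}.$$
Valid trials therefore exist whenever $\epsilon\le\alpha\bar v/\Lambda^2$.

Fix a valid trial. Call a probe *good* if $\sigma_av_a\ge\delta/2$ for all its items. Replacing $(\theta,v)$ by $(-\theta,-v)$ leaves the payoffs unchanged, so we may choose this orientation once per trial. The set $D_i$ contains at least $\min\{2i,j\}$ items with $|v_a|\ge\delta$. Indeed, either it contains all items or it contains $\Lambda i$ of the top $j$ in expectation.

The values averaged in a user or item step are independent and have variance proxy 2. In a user step, condition on the users and on which pools meet the probe: the played items remain independent and uniform. In an item step, condition on the played items: the users remain independent and uniform. We obtain two rules.

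**(U)** If $n^{-1/2}\le y\le\min\{1,(\beta/\delta)\zeta\sqrt{m/2}/\Lambda\}$, a user step of size $m$ gives $\gamma\delta\ge\zeta y/4$. This is Lemma 2 with $z=\beta$, $b=pn$, level $\theta_{(pn)}$, and $\min\{1,y/p\}$ in place of $y$.

**(I)** Suppose that $D$ contains $i$ items with $|v_a|\ge\delta$, and $\gamma\delta\sqrt m\ge\Lambda$. Then selecting $i$ items after an item step of size $m$ gives a good probe, because every $\hat v_a$ is within $\gamma\delta/4$ of $\gamma v_a$.

*The tournament.* Here $\kappa=\nu$ and $M/n\le\nu\le k\le|D_1|$. Hence $2\le q\le n$ and there are at most $n/q$ heats. Each heat meets a uniformly random set of $Q$ users. This set contains at least $pQ/2$ of the top $pn$ users, since $Q=n$ or $pQ\ge\Lambda$.

Let $\Theta$ be the sum of $\theta_u^2$ over that set, and let $m$ be the sample size per pair. Validity gives
$$m\delta^2\Theta\ge m(pQ/2)(\zeta/p)^2\ge\Lambda^4\sqrt Q/2 .$$
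Multiplied by $m$, the score of item $a$ is a noncentral $\chi^2$ variable with $Q$ degrees of freedom and mean $Q+b_a$, where $b_a=mv_a^2\Theta$. Such a variable is within $2\sqrt{(Q+2b_a)\Lambda}+2\Lambda$ of its mean with probability at least $1-2e^{-\Lambda}$ [3, Lemma 8.1].

If the heat contains an item with $|v_a|\ge\delta/2$, all these errors are $O(\Lambda^{-3/2}\max_ab_a)$. The winner's $v_a^2$ is then at least $1-O(\Lambda^{-3/2})$ times the largest in the heat. There are at most $\log_2n\le\Lambda$ levels. By induction, the last survivor has $|v_a|\ge\delta/2$, and it is a good probe in one orientation.

*The alternation.* Here $i=\max\{1,j/k\}\le n/k^2$. By the Paley–Zygmund inequality, the random signs give $|\sum_{a\in D}\sigma_av_a|\ge\delta\sqrt i/2$ with probability at least $3/16$. On this event, in one orientation,
$$\beta\ge\frac{i\delta y}{4|D|} \tag{6}$$
holds with $y=i^{-1/2}$.

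Suppose that (6) holds for some $y\in[i^{-1/2},1]$. Since $\rho y\ge n^{-1/2}$, rule (U) gives $\gamma\delta\ge\zeta\rho y/4$. In the next item step,
$$\gamma\delta\sqrt{m/2}/\Lambda\ge y\sqrt{\Lambda/32}\ge2y.$$
Lemma 2 with $z=\gamma$ and $b=i$ now gives (6) with $\min\{1,2y\}$ in place of $y$. Thus $y=1$ before the last iteration, and (I) gives a good probe of size $i$.

*Growth and testing.* A good probe has $\beta\ge\delta/2$. In line 3, rule (U) with $y=\sqrt{i/j}$ gives $\gamma\delta\ge\zeta\sqrt{i/j}/4$. If $i<j$, rule (I) then gives a good probe of size $2i$. We finish with a good probe of size $j$ and $\gamma\delta\ge\zeta/4$.

A pool meets a set $D$ with probability
$$\pi(D)\ge1-e^{-|D|/\nu}\ge\tfrac12\min\{1,|D|/\nu\}. \tag{7}$$
Put $\mu=\pi(D)\beta$. In every trial, the average in line 4 is within $\epsilon/64$ of $\gamma\mu$. A valid trial with a good seed has
$$\gamma\mu\ge\frac{\zeta j}{16\nu}=\frac{\epsilon}{16},$$
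so it is accepted. Conversely, every accepted trial has $\alpha|\mu|\ge|\gamma\mu|\ge\epsilon/64$. Among $\Lambda$ valid trials, at least one has a good seed. The search therefore stops at some
$$\epsilon\ge\frac{\alpha\bar v}{2\Lambda^2},\qquad\text{with}\qquad |\mu|\ge\frac{\bar v}{128\Lambda^2}. \tag{8}$$

*Length of the search.* By (7) and Chernoff's bound, a user step of size $m$ takes $\tilde O(mn\max\{1,\nu/|D|\})$ rounds. An item step takes $\tilde O(m\max\{|D|,\nu\})$ rounds, and a tournament batch takes $\tilde O(mn\nu)$. These bounds do not require validity. We use $j\zeta=\epsilon\nu$ and $j\le\nu$. We also use $|D_i|\ge\nu$, which follows from $i\ge j/k$.

- Growth and testing take $\tilde O\big(n\nu/(j\zeta^2)+n/\zeta^2+n\nu+\epsilon^{-2}\big)=\tilde O(n/\epsilon^2+n\nu)$ rounds.
- In the tournament, $p\sqrt Q\le\sqrt{\Lambda q}$. Also $Q/q\le1+\Lambda/(q\zeta^2)$, because $\zeta\le p\le1$. Its length is thus $\tilde O(n\nu/(\zeta^2\sqrt q)+n\nu)$. Since $q\ge Mj/(\Lambda n)$, this is $\tilde O(n\sqrt{n\nu/M}/\epsilon^2+n\nu)$.
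- In the alternation, $|D|/(i\zeta)\le\Lambda k/\epsilon$ and $|D|/\zeta^2\le\Lambda\nu/\epsilon^2$, where the latter uses $k\le\nu$. Its length is $\tilde O((nk^2\rho^2+\nu/\rho^2)/\epsilon^2)=\tilde O(n\sqrt k/\epsilon^2)$.

Put $V=n\sqrt{n\kappa/M}\ge n$. In both cases a trial takes $\tilde O(V/\epsilon^2+n\nu)$ rounds. By (8), the expected regret of the search up to round $T$ is at most
$$2\alpha\bar v\,\min\Big\{T,\ \tilde O\big(V/(\alpha\bar v)^2+n\nu\big)\Big\}+O(1)=\tilde O(\sqrt{VT}+n\nu).$$

*Exploitation.* Consider an unassigned user with $m$ visits in an epoch. The user's sum is within $\sqrt{\Lambda m}$ of $m\mu\theta_u$. Assignments therefore have the sign of $\mu\theta_u$, and a user who remains unassigned has $|\mu\theta_u|\le2\sqrt{\Lambda/m}$.

In an epoch of length $L\ge\Lambda n$, every user has $m\ge L/(2n)$. Unassigned users thus contribute $O((\bar v/|\mu|)\sqrt{\Lambda nL})$ expected regret in the next epoch. By (8), this is $\tilde O(\sqrt{nL})$. The initial epochs cost $O(\Lambda n)$.

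Within a group, all $\theta_u$ have the same sign, so the members agree on the best item in every pool. During an epoch, the group's payoff from item $a$ has mean $\bar\theta v_a$ and variance proxy 2, where $\bar\theta$ is the group average. The group's expected regret is therefore that of a bandit with these means. All its empirical means are within $\sqrt{\Lambda/\text{count}}$ of the truth, so a play costs at most $2\sqrt{\Lambda/\text{count}}$. An epoch of length $L$ costs $O(n+\sqrt{\Lambda nL})$. Summing over the epochs gives $\tilde O(\sqrt{nT})$.

*Memory and advice.* A tournament batch stores sums and counts for at most $q|D_1|=M$ pairs. Everything else uses $O(n)$ numbers. Truncate payoffs to $[-\Lambda,\Lambda]$ and round stored numbers to multiples of $T^{-C'}$, for a large constant $C'$. Each step is analyzed conditionally on its stored input. Each deviation bound on payoffs above also holds with half the allowed error, and that error is at least $1/\mathrm{poly}(T)$. The other half absorbs the rounding, so $O(\ln T)$ bits per number suffice.

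Finally, if $k\ge\sqrt n$, an item maximizing $|v_a|$ is a good seed for every trial. Using it in place of the tournament gives the same analysis with $V=n$ and $O(n)$ stored numbers. □

### Proof of Corollary 1

The assumptions imply those of Theorem 1, which gives the lower bound for $S\le n\kappa$.

For larger $S$, use the standard two-armed construction. Let half of the $v_a$ be $1$ and half be $-1$, and give $\theta_u=\pm\sqrt{n/T}$ independent uniform signs. In any round, the user has had at most $4T/n$ visits with probability at least $3/4$. Independently, the pool contains both signs with probability at least $1/2$. On these events, any learner chooses the wrong sign with probability at least $\Phi(-2)$, where $\Phi$ is the standard normal distribution function. The regret is therefore $\Omega(\sqrt{nT})$.

For the upper bound, apply Theorem 2. Take $M=2n$ if $k<\sqrt n$, and otherwise the largest admissible $M$ that fits in $S$ bits. Since $T\ge n^3$, the term $n^2/k$ is at most $\sqrt{nT}$. □
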